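\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Secure}{\textsc{Secure}\xspace}

\title{Choosing a winner from a succession matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The succession matrix of Duchin and Tapp summarizes a ranked choice election by counting how often each candidate is ranked directly after each other candidate. We ask how good a winner can be chosen from this summary, as measured by metric distortion. For complete ballots on $m$ candidates, the optimal distortion of a deterministic rule is $\Theta(\sqrt m)$. This lies between the $2m-1$ available from first-place votes and the constant available from head-to-head or positional data. Shorter ballots make the summary more useful: cutting every ballot to length about $m^{2/3}$ before counting lowers the optimal distortion to $\Theta(m^{1/3})$, and no other common length does better. Both facts are cases of one formula. If ballots have length at most $\ell$ and average length at least $L$, and we count strings of up to $r+1$ consecutive names, then the optimal distortion is $\Theta\big(m/L+\ell/\sqrt{rL}\big)$, with absolute constants. The upper bound is attained by a polynomial-time rule. The lower bound comes from profiles in which a nearly unanimous solid coalition cannot be located from the counts.
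\end{abstract}

\section{Introduction}

A summary of a preference profile $P$ keeps some facts about the ballots and discards the rest. Duchin and Tapp~\cite{DT} recently proposed the {\em succession matrix} $M(P)$, whose $(i,j)$ entry is the frequency with which candidate $j$ comes directly after candidate $i$, with an extra symbol $\star$ marking the two ends of a ballot. Random walks driven by $M(P)$ generate synthetic ballots, in what they call the autocomplete model. On Scottish election data, profiles generated this way reproduce the true winners more often than profiles generated from head-to-head or positional data.

That finding raises two questions about worst cases:
\begin{itemize}
\item How good a winner can be guaranteed by someone who knows only $M(P)$?
\item How does the guarantee depend on the length of the ballots?
\end{itemize}

We measure quality by {\em metric distortion}. Voters and candidates lie in an unknown metric space, and voters rank nearer candidates higher. The winner's average distance to the voters is then compared with that of the best candidate. This standard is not tied to any one voting rule, so it lets us evaluate the summary itself.

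Succession data has a particular weakness: it counts steps along ballots without recording who took them. A small minority can step back and forth between two sets of candidates many times on one ballot, and so conceal the fact that everyone else ranks one set entirely above the other. But a voter can name each candidate only once, which limits what a minority can conceal. For complete ballots these two effects balance when the minority has share about $1/\sqrt m$. A cap on ballot length gives the minority less room, and this is why truncation helps.

\subsection{Related work}

Metric distortion was introduced by Anshelevich et al.~\cite{ABEPS}, who showed that plurality has distortion $2m-1$ and that no deterministic rule beats $3$. Gkatzelis, Halpern, and Shah~\cite{GHS} attained $3$ using the whole profile. Among summaries, the head-to-head matrix has been studied most. Its optimal deterministic distortion on complete ballots is now known to lie between $3.1828$ and $1+2\sqrt2$, by work of Lin and Wang~\cite{LW} building on Charikar et al.~\cite{CRTW}. The latter authors also show that aggregate rankings of $k$-tuples give distortion tending to $3$ as $k$ grows, for any number of candidates. We will see that counts of {\em consecutive} tuples behave very differently.

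For ballots of a common length $\ell$, Kempe~\cite{Kempe} showed that the optimal deterministic distortion is $\Theta(m/\ell)$ when the whole truncated profile is available. The upper bound was improved in~\cite{AFP}, and Sun and Zhu~\cite{SZ} found the exact values for $\ell=2$. Kempe's order of growth is the case $r=L=\ell$ of our formula. He also proved lower bounds from limits on what each voter can communicate. Those say nothing here, because the successions on a single ballot determine that ballot; information is lost only when ballots are added together.

We borrow two standard ideas. Describing a metric by each candidate's distance to the optimum underlies the biased metrics of Charikar and Ramakrishnan~\cite{CR}. Choosing a winner by solving one adversarial linear program after another goes back to Goel, Krishnaswamy, and Munagala~\cite{GKM}. Their programs take the whole profile as input, while ours use only succession counts. Our result on solid coalitions is in the spirit of Kondratev and Nesterov~\cite{KN}, who ask how large a majority must be to prevail under various classical rules. To our knowledge, neither distortion nor solid coalitions have been studied for succession data.

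\subsection{Contributions}

\begin{enumerate}
\item For complete ballots, we determine the optimal distortion of the succession matrix to within a factor of about four: it lies between $\sqrt{2m}-\frac32$ and $4\sqrt{2m}+7$ (Theorem~\ref{thm:complete}). Correspondingly, a solid coalition can be guaranteed its way exactly when it includes all but $O(1/\sqrt m)$ of the voters (Corollary~\ref{cor:solid}).
\item We determine the order of the optimal distortion for every cap on ballot length, every average length, and every length of the strings being counted (Theorem~\ref{thm:main}). The rule that attains it runs in polynomial time (\S\ref{sec:objections}).
\item We deduce that the best common ballot length for the succession matrix is $\Theta(m^{2/3})$, and that longer ballots are worse (\S\ref{sec:length}).
\item We identify the parameters for which succession data is, up to a constant factor, as good as the other two summaries of~\cite{DT}. We also show that for randomized rules on complete ballots, the matrix is asymptotically worth no more than its first row (\S\ref{sec:comparing}).
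\end{enumerate}

\section{Preliminaries}\label{sec:prelims}

\paragraph{Profiles}
Let $\C$ be a set of $m$ candidates. A ballot $\sigma$ is a nonempty list of distinct candidates. A voter has $i\succ j$ if they rank $i$, and either rank $j$ lower or omit $j$. We identify a profile $P$ with the distribution of a random voter's ballot; every distribution with rational weights arises this way. Write $p_i$ for the share of ballots that begin with $i$, and $\mu_i$ for the share that mention $i$. The average ballot length is $L(P)=\sum_i\mu_i$. For an integer $\ell$ and a real $L$ with $1\le L\le\ell\le m$, let $\PP(m,\ell,L)$ be the class of profiles with all ballots of length at most $\ell$ and with $L(P)\ge L$. Profiles of complete ballots form the class $\PP(m,m,m)$.

\paragraph{Succession data}
For $i,j\in\C\cup\{\star\}$, let $y_{ij}$ be the share of ballots for which $ij$ is a consecutive substring of $\star\sigma\star$. The succession matrix has entries $y_{ij}/\mu_i$, where $\mu_\star=1$. When every candidate is mentioned, it carries the same information as $(y_{ij})$~\cite[Appendix~A]{DT}, and we work with the latter. More generally, the {\em memory-$r$ data} of $P$ lists the shares of all consecutive substrings of $\star\sigma\star$ with at most $r+1$ symbols. These are the $n$-gram counts of Shannon~\cite{Shannon}. Memory $1$ is the succession matrix, and memory $\ell$ determines the whole profile.

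\paragraph{Distortion}
A pseudometric $d$ on the voters and candidates is {\em consistent} with $P$ if $d(v,i)\le d(v,j)$ whenever voter $v$ has $i\succ j$. Set $\cost(i)=\E_v\,d(v,i)$. The {\em distortion} of a rule on a class of profiles is the least $D\ge1$ such that the winner's cost is at most $D\cdot\min_i\cost(i)$, for every profile in the class and every consistent $d$.

When a profile and a metric are fixed, $O$ denotes a candidate of least cost, and we put
\[
c=\cost(O),\qquad \rho(i)=d(i,O),\qquad \delta_v=2\,d(v,O),\qquad\text{so that}\quad \E_v\,\delta_v=2c.
\]
The following standard facts are all we need for upper bounds.

\begin{lemma}\label{lem:basic}
For all candidates $i,j$:
\begin{enumerate}[label=(\alph*)]
\item $\cost(i)\le c+\rho(i)$.
\item If $v$ has $i\succ j$, then $\rho(i)\le\rho(j)+\delta_v$. If $v$ ranks $i$ first, then $\rho(i)\le\delta_v$.
\item If a share at least $\alpha>0$ of the voters have $i\succ j$, then $\rho(i)\le\rho(j)+2c/\alpha$. This applies with $\alpha=\mu_i-\mu_j$ whenever $\mu_i>\mu_j$.
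\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the triangle inequality. For (b), we have $d(i,O)\le d(v,i)+d(v,O)\le d(v,j)+d(v,O)\le d(j,O)+\delta_v$, and the second statement follows by taking $j=O$. For (c), average (b) over the voters with $i\succ j$. These include everyone who mentions $i$ and omits $j$.
\end{proof}

\paragraph{Solid coalitions}
Let $S\subset\C$ be nonempty. A voter {\em dissents} from $S$ if they have $j\succ i$ for some $j\notin S$ and $i\in S$. On complete ballots, the voters who do not dissent are the solid coalition for $S$.

\begin{lemma}\label{lem:line}
If a rule elects a candidate outside $S$ on a profile where a share at most $\eta\le1$ dissents from $S$, then its distortion is at least $2/\eta-1\ge1/\eta$.
\end{lemma}

\begin{proof}
On the real line, place $S$ and the non-dissenting voters at $0$, the dissenters at $1$, and the other candidates at $2$. This is consistent with the profile.\footnote{The ties are inessential. To remove them, add a small multiple of a metric whose nonzero values lie in $[1,2]$ and increase down each voter's ballot.} Members of $S$ have cost at most $\eta$, and the other candidates have cost at least $2-\eta$.
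\end{proof}

\section{Succession rules}\label{sec:rules}

\begin{definition}[Succession rules]
A {\em memory-$r$ rule} is a deterministic voting rule that depends on the profile only through its memory-$r$ data. A {\em succession rule} is a memory-$1$ rule. We write $D_r(m,\ell,L)$ for the optimal distortion of a memory-$r$ rule on $\PP(m,\ell,L)$.
\end{definition}

Plurality is a succession rule. So is any procedure that forms the ballot distribution of one of the autocomplete methods in~\cite{DT}, including the maximum entropy method, and then applies a deterministic voting rule to that distribution.

\begin{example}\label{ex:ten}
Take ten candidates in four parties: $A$, $B$, and $C$ have two candidates each, and $Z$ has four. Three equal blocs of voters use the party patterns on the left, with every ordering of candidates within the parties equally represented. Counting adjacent letters in the three patterns gives the matrix on the right.
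\[
\begin{array}{c}
A\,A\,B\,B\,C\,C\,Z\,Z\,Z\,Z\\[2pt]
B\,B\,A\,A\,C\,C\,Z\,Z\,Z\,Z\\[2pt]
C\,A\,Z\,B\,Z\,C\,B\,Z\,A\,Z
\end{array}
\qquad\qquad
\bordermatrix{
 & \star & A & B & C & Z\cr
\star & 0&1&1&1&0\cr
A & 0&2&1&1&2\cr
B & 0&1&2&1&2\cr
C & 0&1&1&2&2\cr
Z & 3&1&1&1&6\cr}
\]
Two thirds of the voters put $A\cup B$ on top, yet the counts are symmetric in $A,B,C$. Relabeling the parties gives profiles with the same succession matrix in which two thirds put $A\cup C$, or $B\cup C$, on top. No candidate lies in all three sets, so every succession rule has distortion at least $5$, by Lemma~\ref{lem:line}.
\end{example}

Our main results describe how this loss grows.

\begin{theorem}[Complete ballots]\label{thm:complete}
For every $m$,
\[
\sqrt{2m}-\tfrac32\ \le\ D_1(m,m,m)\ \le\ 4\sqrt{2m}+7 .
\]
\end{theorem}

\begin{theorem}[All lengths and memories]\label{thm:main}
For all $1\le L\le\ell\le m$ and $r\ge1$,
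\[
\frac18\left(\frac mL+\frac{\ell}{\sqrt{rL}}\right)\ \le\ D_r(m,\ell,L)\ \le\ 257\left(\frac mL+\frac{\ell}{\sqrt{rL}}\right).
\]
\end{theorem}

Both upper bounds are attained by the rule \Secure of Definition~\ref{def:secure}. The next two sections develop the tools and prove Theorem~\ref{thm:complete}. Theorem~\ref{thm:main} uses the same tools, with additional bookkeeping that is carried out in Appendix~\ref{sec:partial}.

\section{Hidden majorities}\label{sec:hidden}

We first extend Example~\ref{ex:ten} to any number of parties.

\begin{proposition}[Hidden majorities]\label{prop:gadget}
Let $1\le N\le k-1$ be integers. Partition $(2k-1)N$ candidates into groups $G_1,\dots,G_k$ of size $N$ and a group $Z$ of size $(k-1)N$. There are profiles $P_1,\dots,P_k$ of complete ballots, all with the same succession matrix, such that in $P_j$ a share at most $1/(N+1)$ dissents from $S_j=\bigcup_{a\ne j}G_a$.
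\end{proposition}

\begin{proof}
A {\em pattern} is a word with $N$ copies of each letter $a\in\{1,\dots,k\}$ and $(k-1)N$ copies of the letter $z$. It yields a random ballot when the places marked $a$ are filled by $G_a$, and those marked $z$ by $Z$, in independent uniformly random orders. For a mixture of patterns, each $y_{uw}$ depends only on the expected number of times the corresponding two letters are adjacent. So it suffices to make these numbers independent of $j$.

Let $a_1,\dots,a_{k-1}$ be a uniformly random ordering of $\{1,\dots,k\}\setminus\{j\}$. The profile $P_j$ mixes a majority of weight $1$ with a minority of weight $1/N$. The majority uses the pattern
\[
a_1^N\,a_2^N\cdots a_{k-1}^N\;j^N\;z^{(k-1)N},
\]
and so does not dissent from $S_j$. The minority uses the pattern
\[
\big(\,j\;a_1\,z\;a_2\,z\cdots a_{k-1}\,z\,\big)^N
\]
with probability $(N+1)/k$, and otherwise uses this word with its first three letters moved to the end. The second case occurs only when $k\ge N+2\ge3$, and the word then begins with $a_2$. Moving the letters affects only adjacent pairs of the forms $\star a$ and $za$.

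We list the weighted expected counts of adjacent pairs, where $a\neq b$ range over $\{1,\dots,k\}$.
\begin{itemize}
\item The pairs $aa$ and $zz$ come only from the majority, with counts $N-1$ and $(k-1)N-1$.
\item The pair $ab$ has count $1/(k-1)$. For $a\ne j$ it comes only from the majority, where the group after $G_a$ is uniform among the other $k-1$. For $a=j$ it comes only from the minority, which contributes $\frac1N\cdot N\cdot\frac1{k-1}$.
\item The pair $az$ has count $1$. It comes from the majority if $a=j$, and from the minority otherwise.
\item The pair $\star a$ has count $\frac{N+1}{Nk}$. For $a=j$ this is the weight of the unmoved minority pattern. The rest of the total weight $\frac{N+1}{N}$ is shared equally by the other $k-1$ letters.
\item Every pattern ends in $z$, and none begins with $z$.
\item The letter $a$ has total weighted count $N+1$, and each occurrence has one predecessor. By subtraction, $za$ has count $1-\frac{N+1}{Nk}$.
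\end{itemize}
None of these depends on $j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:complete}]
Let $k$ be the largest integer with $(2k-1)(k-1)\le m$. Then $k(2k+1)>m$, so $(2k+\frac12)^2>2m$ and $2k-1>\sqrt{2m}-\frac32$. If $k=1$ there is nothing to prove. Otherwise apply Proposition~\ref{prop:gadget} with $N=k-1$, and append any remaining candidates to every ballot in one fixed order. The $k$ profiles still share a succession matrix, so a succession rule elects the same candidate in all of them. That candidate lies outside some $S_j$, and the dissent from $S_j$ in $P_j$ is at most $1/k$. Lemma~\ref{lem:line} gives distortion at least $2k-1$.
\end{proof}

\section{Objections}\label{sec:objections}

\subsection{The rule}

Suppose that a candidate $W$ is far from the optimum $O$. By Lemma~\ref{lem:basic}(b), distance to $O$ is then small at the top of a typical ballot and nearly increasing along it, on the scale of $\rho(W)$. We look for functions that show this behavior as far as the data can tell.

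Let $x:\C\to[0,1]$. If $u$ appears on a ballot, its {\em slip} is $x(u)$ minus the least value of $x$ among $u$ and the next $r$ entries (or all remaining entries, if there are fewer). If $u$ does not appear, its slip is $0$. Let $\Delta_x(u)$ be the average slip of $u$ over all ballots. This is determined by the memory-$r$ data. For $r=1$,
\[
\Delta_x(u)=\sum_{w\in\C}y_{uw}\,\max\{x(u)-x(w),0\},
\]
which is $\mu_u$ times the expected descent of $x$ in one step of the autocomplete walk from $u$, counting a step to $\star$ as no descent.

\begin{definition}[Objection, security]\label{def:objection}
Fix a set $H\subseteq\C$. An {\em $\eps$-objection} to a candidate $W$ is a function $x:\C\to[0,1]$, equal to $1$ at $W$ and everywhere outside $H$, such that
\begin{equation}\label{eq:objection}
\sum_u p_u\,x(u)\le\eps,\qquad \Delta_x(u)\le\eps\ \text{ for all }u,\qquad \sum_u\Delta_x(u)\le\ell\eps .
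\end{equation}
The {\em security} $\eps(W)$ is the least $\eps$ for which $W$ has an $\eps$-objection.
\end{definition}

The constant function $1$ is always a $1$-objection. Each slip is a maximum of linear functions of $x$, so $\eps(W)$ is the value of a linear program whose size is polynomial in the size of the data.

\begin{lemma}[Metrics give objections]\label{lem:metric}
For any consistent metric and any $a>0$, the function $x=\min\{1,\rho/a\}$ satisfies \eqref{eq:objection} with $\eps=2c/a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), on the ballot of voter $v$ both the first value of $x$ and every slip are at most $\delta_v/a$. The ballot has at most $\ell$ entries. Now average over $v$.
\end{proof}

\begin{definition}[The rule \Secure]\label{def:secure}
Let $A$ be a most-mentioned candidate, and put
\[
\theta=\mu_A,\qquad K=\{i:\mu_i\ge\theta/2\},\qquad H=\{i:\mu_i\ge\theta/4\}.
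\]
If $\theta<L(P)/(3\ell)$ or $\sum_{i\in K}p_i<3/4$, elect $A$. Otherwise, elect a member of $K$ with the largest security, computed using $H$. Ties are broken in a fixed order.
\end{definition}

On complete ballots $\theta=1$ and $K=H=\C$, so \Secure just elects the most secure candidate.

\subsection{Some candidate is secure}

The heart of the argument is that the candidates cannot all have strong objections. If they did, we could sample many candidates, each of which is high in its own objection and low in all the others. A ballot passing from one sampled candidate to the next has to slip in some objection along the way. The difficulty is that there are many objections, and each is allowed to slip at every candidate. We overcome it by showing that only two objections per candidate need to be charged.

\begin{proposition}[Counting slips]\label{prop:key}
Let all ballots of $P$ have length at most $\ell$, and fix $H\subseteq\C$. Let $K\subseteq\C$ have first-place share $\kappa=\sum_{i\in K}p_i>0$. Suppose that every $W\in K$ has $\mu_W\ge\beta$ and has an $\eps$-objection. Then for every integer $k\ge2$,
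\begin{equation}\label{eq:key}
k\left[\beta\Big(1-\frac{(k-1)\eps}{\kappa}\Big)-\eps\right]-1\ \le\ \frac{2\eps}{r}\,\min\{m,\ |H|+\ell\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix an $\eps$-objection for each member of $K$. Independently draw candidates $W_1,\dots,W_k\in K$ with probabilities $p_i/\kappa$, a uniform threshold $t\in(0,1)$, and a ballot $\sigma\sim P$. Let $x_j$ be the objection to $W_j$. The {\em type} of a candidate $u$ is
\[
T(u)=\{j: x_j(u)>t\}.
\]
Let $I(u)$ be the pair of indices $j$ with the two largest values $x_j(u)$, breaking ties toward smaller indices. This pair does not depend on $t$ or $\sigma$. If $T(u)=\{j\}$ then $j\in I(u)$, and if $|T(u)|\ge2$ then $I(u)\subseteq T(u)$.

Say that $u$ {\em loses} $j$ if $u$ appears on $\sigma$, $j\in T(u)$, and one of the next $r$ entries of $\sigma$ has a type not containing $j$. Given $W_1,\dots,W_k$, this event has probability exactly $\Delta_{x_j}(u)$. Call $u$ {\em unstable} if it loses a member of $I(u)$, and let $U$ be the number of unstable candidates.

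\smallskip\noindent{\em Few candidates are unstable.}
Each candidate is unstable with probability at most $2\eps$, so $\E U\le2\eps m$. Moreover, $I(u)=\{1,2\}$ for every $u\notin H$, since all objections equal $1$ there. The last condition in \eqref{eq:objection}, applied to $x_1$ and $x_2$, shows that these candidates contribute at most $2\ell\eps$ in total. Hence
\begin{equation}\label{eq:U}
\E U\le2\eps\min\{m,\ |H|+\ell\}.
\end{equation}

\noindent{\em Many indices are good.}
Call $j$ {\em good} if $T(W_j)=\{j\}$, and $W_j$ appears on $\sigma$ and does not lose $j$. Let $G$ be the number of good indices. We always have $j\in T(W_j)$. For $i\ne j$, the independence of $W_j$ and $x_i$ gives
\[
\Pr\big(i\in T(W_j)\big)=\E\,x_i(W_j)\le\eps/\kappa .
\]
Given the sampled candidates and the threshold, $W_j$ appears on $\sigma$ with probability at least $\beta$. Finally, $W_j$ loses $j$ with probability at most $\eps$. Therefore
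\begin{equation}\label{eq:G}
\E G\ge k\left[\beta\Big(1-\frac{(k-1)\eps}{\kappa}\Big)-\eps\right].
\end{equation}

\noindent{\em Good indices force instability.}
We claim that $U\ge r(G-1)$ in every outcome. The candidates $W_j$ with $j$ good have different types, so they occupy different positions on $\sigma$. Let $W_a$ and $W_b$ be two that are consecutive among these, with $W_a$ in position $s$ and $W_b$ later. Let $s'$ be the first position after $s$ whose entry has a type of size at most one that does not contain $a$. Since $T(W_b)=\{b\}$, this position exists and is no later than that of $W_b$. Since $W_a$ does not lose $a$, we have $s'>s+r$.

Consider an entry $u$ in one of the positions $s'-r,\dots,s'-1$. By the choice of $s'$, either $T(u)=\{a\}$ or $|T(u)|\ge2$. In the first case, $u$ loses $a\in I(u)$ at position $s'$. In the second, both members of $I(u)$ belong to $T(u)$, and at most one belongs to the type at position $s'$. Either way $u$ is unstable. So there are at least $r$ unstable entries strictly between $W_a$ and $W_b$, which proves the claim.

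Taking expectations and using \eqref{eq:U} and \eqref{eq:G} gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:complete}]
Let $W$ be the winner under \Secure and let $\eps=\eps(W)$. Every candidate has an $\eps$-objection, so Proposition~\ref{prop:key} applies with $\beta=\kappa=r=1$:
\[
k(1-k\eps)-1\le2\eps m\qquad\text{for all }k\ge2 .
\]
Taking $k=2$ shows that $\eps>0$. Put $z=1/\eps$. If $z\ge4$, choose $k\ge2$ with $|k-z/2|\le\frac12$. Then $k(1-k\eps)\ge\frac z4-\frac1{4z}$, so $z^2-4z-1\le8m$, and
\[
z\le2+\sqrt{8m+5}\le\sqrt{8m}+3.
\]
The bound $z\le\sqrt{8m}+3$ also holds if $z<4$.

Now fix a consistent metric. If $\rho(W)>0$, then Lemma~\ref{lem:metric} with $a=\rho(W)$ gives an objection to $W$, so $\eps\le2c/\rho(W)$. Thus $\rho(W)\le2cz$ in all cases, and Lemma~\ref{lem:basic}(a) gives $\cost(W)\le(1+2z)c\le(4\sqrt{2m}+7)c$.
\end{proof}

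The theorem has a consequence that makes no reference to metrics. For comparison, instant runoff elects a member of $S$ whenever less than half of the voters dissent from $S$.

\begin{corollary}[Solid coalitions]\label{cor:solid}
Consider complete ballots on $m\ge3$ candidates. \Secure elects a member of $S$ whenever the share dissenting from $S$ is less than $1/(2\sqrt{2m}+4)$. No succession rule has this property with the larger threshold $4/(2\sqrt{2m}-1)$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:line} and the upper bound. For the second, the profiles used for the lower bound have $k\ge2$ and dissent at most $1/k<4/(2\sqrt{2m}-1)$.
\end{proof}

\section{Tuning ballot length}\label{sec:length}

The two terms in Theorem~\ref{thm:main} have different sources. The term $m/L$ is the price of short ballots, and is paid even by a rule that sees the whole profile. The term $\ell/\sqrt{rL}$ is the price of summarizing. Lengthening all ballots lowers the first and raises the second. We write $\asymp$ for equality up to absolute constant factors.

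\begin{corollary}[Best ballot length]\label{cor:length}
If all ballots have length $\ell$, the optimal distortion of a succession rule is
\[
D_1(m,\ell,\ell)\asymp \frac m\ell+\sqrt\ell .
\]
Its minimum over $\ell$ has order $m^{1/3}$, and this order is attained exactly when $\ell\asymp m^{2/3}$. With memory $r\le m$, the minimum has order $(m/r)^{1/3}$, attained when $\ell\asymp m^{2/3}r^{1/3}$.
\end{corollary}

\begin{proof}
Set $L=\ell$ in Theorem~\ref{thm:main}. The terms $m/\ell$ and $\sqrt{\ell/r}$ are monotone in opposite directions and agree at $\ell=m^{2/3}r^{1/3}$.
\end{proof}

A metric consistent with complete ballots remains consistent after they are truncated. So an official who receives complete ballots, and will publish only a succession matrix, improves the best available guarantee from order $m^{1/2}$ to order $m^{1/3}$ by discarding almost all of every ballot first. There is no contradiction, because the matrix of the truncated profile cannot be computed from the matrix of the complete one. After truncation, mention counts reveal which candidates are near the top.

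Two other cases of Theorem~\ref{thm:main} are worth recording.

\begin{corollary}[Uncapped ballots, longer memory]\label{cor:other}
If voters choose their own ballot lengths with no cap, then $D_1(m,m,L)\asymp m/\sqrt L$. For complete ballots, $D_r(m,m,m)\asymp1+\sqrt{m/r}$.
\end{corollary}

In particular, passing from pairs to triples of consecutive names gains only a constant factor. On complete ballots, bounded distortion requires memory proportional to $m$.

\section{Comparing summaries}\label{sec:comparing}

Duchin and Tapp compare the succession matrix with two other summaries of size $O(m^2)$. The {\em head-to-head matrix} records the share of voters with $i\succ j$, together with the mention shares $\mu_i$. The {\em position matrix} records the share of voters who put candidate $i$ in position $s$.

\begin{proposition}[The other summaries]\label{prop:others}
On $\PP(m,\ell,L)$, the optimal deterministic distortion lies between $m/(2L)$ and $19m/L$, whether the rule sees the head-to-head matrix, the position matrix, or the whole profile.
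\end{proposition}

This is a routine adaptation of familiar arguments to ballots of mixed lengths, and we include a proof in Appendix~\ref{sec:comparison-details} only to make the comparison complete. Together with Theorem~\ref{thm:main}, it shows that memory-$r$ data is within a constant factor of the whole profile if and only if $\ell^2L=O(rm^2)$. Table~\ref{tab:summary} shows the main cases for $r=1$.

\begin{table}[htb!]\centering
\begin{tabular}{|l|cccc|}
\hline
ballots & succession & position & head-to-head & whole profile\\ \hline\hline
complete & $\sqrt m$ & $1$ & $1$ & $1$\\
all of length $\ell$ & $m/\ell+\sqrt\ell$ & $m/\ell$ & $m/\ell$ & $m/\ell$\\
uncapped, average at least $L$ & $m/\sqrt L$ & $m/L$ & $m/L$ & $m/L$\\ \hline
\end{tabular}
\caption{Optimal deterministic distortion, up to absolute constants. The succession matrix is the only one of the three summaries that can lose more than a constant factor.}\label{tab:summary}
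\end{table}

Randomized rules, which are judged by the expected cost of the winner, behave differently. Drawing a candidate from the $\star$ row of the succession matrix is random dictatorship, which is known to have distortion at most $3$~\cite{AP,FFG}. The whole profile of complete ballots permits distortion $2.1248$~\cite{Cai}. The remaining rows of the matrix recover essentially none of this improvement.

\begin{proposition}[Randomized rules]\label{prop:random}
For complete ballots on $m\ge3$ candidates, every randomized rule that depends only on the succession matrix has distortion at least $3-6/m$.
\end{proposition}

\begin{proof}
For a candidate $O$, let $P_O$ order the other candidates uniformly at random and insert $O$ first with probability $1/m$, last with probability $1/m$, and second otherwise. Then $y_{\star O}=y_{O\star}=1/m$. All row and column sums of $(y_{ij})$ are $1$, and the other candidates are interchangeable, so $y_{ij}=1/m$ for all $i\ne j$. The rule therefore uses the same lottery on every $P_O$. Choose $O$ to have probability at most $1/m$ in that lottery.

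Put each voter at distance $1$ from $O$ and from the candidates they rank above $O$, and at distance $3$ from the rest. Put all other pairs of distinct points at distance $2$. This is a consistent metric with $\cost(O)=1$. Any other candidate is above $O$ on a share at most $2/m$ of the ballots, and so has cost at least $3-4/m$. The expected cost of the winner is at least $1+(1-\frac1m)(2-\frac4m)\ge3-\frac6m$.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, how good a winner can be guaranteed from succession counts. On long ballots the succession matrix is much more informative than first-place votes and much less informative than head-to-head or positional data. When all ballots have a common length of at most about $m^{2/3}$, it is as good as the whole profile up to a constant factor.

These are worst-case statements about large fields of candidates, and they do not conflict with the experiments in~\cite{DT}, which mainly concern seven-candidate contests. For instance, the upper bound of Theorem~\ref{thm:complete} improves on plurality's $2m-1$ only for $m\ge15$. The results do show that the observed advantage of succession data at preserving winners has no counterpart in worst-case distortion.

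We have not found the leading constant for complete ballots; Theorem~\ref{thm:complete} places the coefficient of $\sqrt m$ between $\sqrt2$ and $4\sqrt2$. It would also be interesting to know whether order $\sqrt m$ can be reached by applying a familiar voting rule to an autocompleted profile.

\appendix

\section{Details on partial ballots}\label{sec:partial}

This appendix proves Theorem~\ref{thm:main}. Throughout, $R=\ell/\sqrt{rL}$.

\subsection{Upper bound}

Fix $P\in\PP(m,\ell,L)$ and a consistent metric. The claimed bound decreases in $L$, and \Secure uses only $L(P)$, so we may assume $L=L(P)$. Let $A,\theta,K,H$ be as in Definition~\ref{def:secure}, and note that $\theta\ge L/m$. We first show that \Secure stops at its initial test only when $A$ is a safe choice.

\begin{lemma}[The initial test]\label{lem:screen}
If $\rho(A)>16c/\theta$, then $\theta\ge L/(3\ell)$ and $\sum_{i\in K}p_i\ge3/4$.
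\end{lemma}

\begin{proof}
Let $S=\{i:\rho(i)\le\rho(A)/2\}$. Call a voter {\em remote} if $\delta_v\ge\rho(A)/2$. By Markov's inequality, the remote voters have share at most $4c/\rho(A)<\theta/4$. By Lemma~\ref{lem:basic}(b), a voter who is not remote has three properties:
\begin{enumerate}[label=(\roman*)]
\item their first choice is in $S$;
\item if they mention $A$, then they mention every member of $S$;
\item if they mention any candidate outside $S$, then they mention $O$.
\end{enumerate}
By (ii), we have $|S|\le\ell$, and $\mu_i\ge3\theta/4$ for all $i\in S$. Thus $S\subseteq K$, and (i) gives $\sum_{i\in K}p_i\ge1-\theta/4\ge3/4$. By (iii), the share of ballots that mention a candidate outside $S$ is at most $\mu_O+\theta/4\le5\theta/4$. Counting mentions inside and outside $S$ separately gives $L\le|S|\theta+\frac54\ell\theta\le3\ell\theta$.
\end{proof}

So if \Secure elects $A$ at the initial test, then $\rho(A)\le16c/\theta\le16cm/L$. Otherwise we have
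\[
\theta\ge\frac L{3\ell},\qquad \kappa=\sum_{i\in K}p_i\ge\frac34,\qquad |H|\le\frac{4L}{\theta}\le12\ell .
\]
In this case let $W\in K$ be the winner and $\eps=\eps(W)$. Every member of $K$ has an $\eps$-objection, so Proposition~\ref{prop:key} applies with $\beta=\theta/2$. Taking $k$ large shows that $\eps>0$. We claim that
\begin{equation}\label{eq:eps}
1/\eps\le\max\{64/\theta,\ 36R\}.
\end{equation}
Suppose that $\eps\le\theta/64$, and take $k=\lceil1/(4\eps)\rceil\ge2$. Then $(k-1)\eps/\kappa\le1/3$, so the bracket in \eqref{eq:key} is at least $\theta/3-\theta/64\ge5\theta/16$. The left side of \eqref{eq:key} is therefore at least
\[
\frac{5\theta}{64\eps}-1\ge\frac{\theta}{16\eps},
\]
while the right side is at most $26\eps\ell/r$. Hence $\eps^{-2}\le416\,\ell/(r\theta)\le1248R^2$, which proves \eqref{eq:eps}.

Next we claim that
\begin{equation}\label{eq:rho}
\rho(W)\le\max\{16c/\theta,\ 4c/\eps\}.
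\end{equation}
Suppose that $\rho(W)>16c/\theta$. For $i\notin H$ we have $\mu_W-\mu_i>\theta/4$, so Lemma~\ref{lem:basic}(c) gives $\rho(i)\ge\rho(W)-8c/\theta>\rho(W)/2$. Thus $x=\min\{1,2\rho/\rho(W)\}$ equals $1$ at $W$ and outside $H$. By Lemma~\ref{lem:metric} it is a $4c/\rho(W)$-objection to $W$, so $\eps\le4c/\rho(W)$. This proves \eqref{eq:rho}.

Combining \eqref{eq:eps} and \eqref{eq:rho} with Lemma~\ref{lem:basic}(a), the distortion of \Secure is at most
\[
1+\max\{256\,m/L,\ 144R\}\le257\,(m/L+R).
\]

\subsection{Lower bound}

Write $D=D_r(m,\ell,L)$. We show that $D\ge m/(2L)$ and $D\ge R/6$. Together these give $m/L+R\le8D$.

The first bound is the argument of Kempe~\cite{Kempe}, and it applies even to rules that see the whole profile. It is trivial for $m=1$. Otherwise let $P$ be uniform over all ballots of length $\lceil L\rceil$, and let $W$ be the winner. Only voters who mention $W$ can dissent from $\C\setminus\{W\}$, and their share is $\lceil L\rceil/m$. Lemma~\ref{lem:line} gives distortion at least $m/\lceil L\rceil\ge m/(2L)$.

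For the second bound, if $L<4r$ then $R=(\ell/L)\sqrt{L/r}<2m/L\le4D$. So assume $L\ge4r$, and put
\[
N=\left\lfloor\tfrac12\sqrt{L/r}\right\rfloor\ge1,\qquad k=\lfloor R\rfloor .
\]
Since $R\ge\sqrt{L/r}\ge2N$, we have $k\ge N+1$. Also $(2k-1)Nr\le R\sqrt{rL}=\ell$. Start with the profiles $P_1,\dots,P_k$ of Proposition~\ref{prop:gadget} and modify them in two steps.

First, replace each candidate by a block of $r$ clones, always listed consecutively and in the same order. Then append $\ell-(2k-1)Nr$ further candidates to every ballot in one fixed order, so that all ballots have length $\ell$. The remaining $m-\ell$ candidates are left unranked. The string $\star\sigma\star$ now divides into pieces: the opening $\star$, the blocks, and a final piece made of the appended candidates and the closing $\star$. A substring meeting three pieces contains a whole block and a symbol on each side of it, so it has at least $r+2$ symbols. Any substring with at most $r+1$ symbols therefore meets at most two consecutive pieces, and its share is determined by the succession matrix of $P_j$. So the $k$ new profiles have the same memory-$r$ data.

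Second, let these long ballots make up a share $\gamma=\lceil L\rceil/\ell$ of the electorate. The remaining voters cast ballots of length one, divided equally among $k$ fixed candidates, one clone from each $G_a$. The resulting profiles lie in $\PP(m,\ell,L)$ and still have the same memory-$r$ data.

A memory-$r$ rule elects the same candidate in all $k$ profiles. For some $j$, that candidate is not a clone of a member of $S_j$. In the $j$th profile, the share dissenting from the set of clones of $S_j$ is at most
\[
\frac{\gamma}{N+1}+\frac1k\ \le\ \frac{2L}{\ell}\cdot2\sqrt{\frac rL}+\frac2R\ =\ \frac6R .
\]
If $R\ge6$, Lemma~\ref{lem:line} gives $D\ge R/6$, and if $R<6$ this is trivial. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
The definition of $M(P)$ in~\cite{DT} assumes that every candidate is mentioned. To meet this requirement, add to each of the $k$ profiles the same arbitrarily small share of length-$\ell$ ballots that together mention everyone. This changes the dissent arbitrarily little, so the bound is unaffected.
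\end{remark}

\section{Details on comparisons}\label{sec:comparison-details}

\begin{proof}[Proof of Proposition~\ref{prop:others}]
The lower bound was proved in Appendix~\ref{sec:partial}. For the upper bounds, let $A$ be a most-mentioned candidate and $\theta=\mu_A\ge L/m$. By Lemma~\ref{lem:basic}(a), it suffices to choose $W$ with $\rho(W)\le18cm/L$.

\smallskip\noindent{\em Head-to-head data.}
We use a short-path argument in the style of~\cite{ABEPS,Kempe}. Draw an arc $i\to j$ when a share at least $\theta/3$ has $i\succ j$, and let $J=\{i:\mu_i\ge2\theta/3\}$. Any two members of $J$ are compared by a share at least $2\theta/3$ of the voters, so the arcs contain a tournament on $J$. Elect a vertex $W$ of largest out-degree in such a tournament; it reaches every member of $J$ in at most two steps. Also $A\in J$, and $A\to j$ for every $j\notin J$. So there is a path of at most three arcs from $W$ to $O$. Lemma~\ref{lem:basic}(c) gives $\rho(W)\le3\cdot6c/\theta\le18cm/L$.

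\smallskip\noindent{\em Position data.}
We use Bucklin's rule with the quota $\alpha=L/(3m)$. Let $s$ be least such that some candidate $W$ is among the first $s$ entries on a share at least $\alpha$ of the ballots, and elect $W$. Such an $s$ exists because $\theta\ge\alpha$. Let $\lambda$ be the share of ballots of length at least $s$. By the minimality of $s$, the first $s-1$ positions contribute less than $m\alpha$ to the average length. So $L<m\alpha+m\lambda$, which gives $\lambda>2\alpha$.

Let $\rho_s$ be the $s$th smallest value of $\rho$, counted with multiplicity. A share greater than $\alpha$ of the voters have a ballot of length at least $s$ on which $O$ is not among the first $s-1$ entries. For each such voter, those $s-1$ entries and $O$ are $s$ candidates with $\rho\le\delta_v$, by Lemma~\ref{lem:basic}(b). Averaging gives $\rho_s\le2c/\alpha$.

Now consider a voter who has $W$ among their first $s$ entries. Of the $s$ candidates nearest to $O$, at least one is not ranked above $W$, so $\rho(W)\le\rho_s+\delta_v$. These voters have share at least $\alpha$. Hence $\rho(W)\le\rho_s+2c/\alpha\le4c/\alpha=12cm/L$.
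\end{proof}

\end{document}
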